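\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Sharp Convergence Factors for Source Iteration]{Sharp Convergence Factors for Poly-Energetic Source Iteration with High-Order Energy Discretisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we determine how far the convergence bound of Houston, Hubbard and Radley for poly-energetic source iteration can be improved. For their discontinuous Galerkin discretisation of the linear Boltzmann transport equation with down-scattering, the bound is $\sqrt{q_\beta q_\gamma}$, where $q_\beta$ and $q_\gamma$ bound the out- and in-scattering ratios. Write $q_-\le q_+$ for these two numbers. The continuous and multigroup iterations satisfy the better bound $q_-$. We prove that, on every mesh and for every degree $r\ge1$ in energy, $\sqrt{q_\beta q_\gamma}$ is the exact supremum of the spectral radius over all media, and that the discrete system can be singular whenever $q_\beta q_\gamma>1$. We then consider media with a bounded number of scattering materials and a total cross-section whose logarithm is uniformly Lipschitz on each rescaled energy group. For these we determine the worst spectral radius up to constants, for all $q_\beta$, $q_\gamma$ and $r$. Its supremum over $r$ is of order $q_-^{3/4}q_+^{1/4}(1+\log(q_+/q_-))$. Finally, we show that a suitable density and absorption make the iteration diverge for the Klein--Nishina kernel whenever $r\ge1$. The divergent examples are physically subcritical, but violate the positivity hypothesis under which the scheme is known to be coercive.
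\end{abstract}

\maketitle

\section{Introduction}

Dose calculations in radiotherapy and flux calculations in reactor physics both rest on the linear Boltzmann transport equation, whose solution depends on position, direction and energy. Deterministic codes traditionally treat energy by the multigroup method \cite{LM}, which is a piecewise-constant approximation. Higher-order alternatives include the discrete generalised multigroup method \cite{ZF} and the space-angle-energy discontinuous Galerkin finite element method (DGFEM) of Houston, Hubbard, Radley, Sutton and Widdowson \cite{HHRSW}.

The basic solver for the resulting equations is source iteration. For mono-energetic problems its convergence factor is bounded by the scattering ratio, and its analysis and acceleration are well developed. We refer to \cite{AL}, and to \cite{BGSS,DPS,Sch} for more recent results on heterogeneous and anisotropic media. An $L_p$ theory for the continuous problem is given in \cite{ES}, and models with continuous slowing-down are treated in \cite{ALP}.

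A poly-energetic medium has two scattering ratios. The first, $q_\beta\le1$, bounds the probability that a particle survives a collision. The second, $q_\gamma$, measures scattering into a given energy, and it is large when particles from a wide energy range are sent into a narrow one. Houston, Hubbard and Radley \cite{HHR} proved that source iteration for the DGFEM has contraction factor at most $\sqrt{q_\beta q_\gamma}$, whatever the meshes and polynomial degrees. They proposed this number as the poly-energetic scattering ratio. However, positivity gives the better factor $q_-=\min\{q_\beta,q_\gamma\}$ for the continuous problem. It is therefore natural to ask whether the geometric mean is a property of the scheme or only of its $L_2$ analysis. Instability of a different, nonlinear, iteration for a high-order energy expansion was studied in \cite{GF}, but we know of no earlier answer to this question.

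In this article we show that the geometric mean is a property of the scheme. If the degree in energy is $r\ge1$, then on any mesh every $\lambda\in(0,\sqrt{q_\beta q_\gamma})$ is an eigenvalue of the iteration for some smooth medium. In particular, the DGFEM can be singular however small $q_\beta$ is. These media have narrow resonances. We therefore also study mixtures of a bounded number of materials whose total cross-section has a Lipschitz logarithm on each group, with no smoothness imposed on the kernels. For this class we find the worst spectral radius up to constants, for all $q_\beta$, $q_\gamma$ and $r$. With $q_+=\max\{q_\beta,q_\gamma\}$, the best bound which is independent of the discretisation is of order
\[
q_-^{3/4}\,q_+^{1/4}\,\bigl(1+\log(q_+/q_-)\bigr).
\]
Neither the exponent nor the logarithm can be improved.

The exponent comes from Pollard's theorem \cite{Pol} that Legendre projections are uniformly bounded on $L_\nu$ for $4/3<\nu<4$, a statement which fails at the endpoints \cite{NR}. Our upper bound combines a quantitative form of the classical proof \cite{Pol,Muc} with a commutator argument similar to that of Korous \cite[Theorem 7.1.3]{Sze}. The examples with resonances are related to the known fact that Galerkin methods can have spurious eigenvalues in the numerical range \cite{Pok}. Here, however, the Galerkin space is prescribed and only physically admissible coefficients may be varied.

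The article is organised as follows. Sections \ref{sec:model} and \ref{sec:disc} describe the problem and the DGFEM. The worst-case convergence factors are determined in Section \ref{sec:analysis}. Section \ref{sec:examples} gives three examples of divergence, including one for Compton scattering, and Section \ref{sec:concl} contains concluding remarks.

\section{Model Problem}\label{sec:model}

We use the notation of \cite{HHR}. Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz domain, $\Sp$ the unit sphere, $\En=[E_{\min},E_{\max}]$ with $0\le E_{\min}<E_{\max}<\infty$, and $\mathcal{D}=\Omega\times\Sp\times\En$. We seek $u$, with prescribed inflow values, such that
\begin{equation}\label{eq:lbte}
\bmu\cdot\nabla_\x u+\sigma u=S[u]+f\quad\text{in }\mathcal{D},
\end{equation}
where
\[
S[u](\x,\bmu,E)=\int_\En\int_\Sp\theta(\x,\bmu'\cdot\bmu,E'\to E)\,u(\x,\bmu',E')\dd\bmu'\dd E'.
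\]
The kernel $\theta$ is non-negative and vanishes for $E'<E$. Its marginals are
\begin{equation}\label{eq:marginals}
\begin{aligned}
\beta(\x,E)&=\int_\En\int_\Sp\theta(\x,\bmu\cdot\bmu',E\to E')\dd\bmu'\dd E',\\
\gamma(\x,E)&=\int_\En\int_\Sp\theta(\x,\bmu'\cdot\bmu,E'\to E)\dd\bmu'\dd E'.
\end{aligned}
\end{equation}
The total cross-section $\sigma(\x,E)=\alpha+\beta$ is bounded and bounded away from zero, and the absorption cross-section $\alpha$ is non-negative. We call $(\sigma,\theta)$ a \emph{medium}. It is \emph{homogeneous} if it does not depend on $\x$.

Given $0<q_\beta\le1$ and $0<q_\gamma<\infty$, let $\M(q_\beta,q_\gamma)$ be the set of media with
\[
\beta\le q_\beta\,\sigma,\qquad\gamma\le q_\gamma\,\sigma\qquad\text{almost everywhere}.
\]
We write $q_-=\min\{q_\beta,q_\gamma\}$, $q_+=\max\{q_\beta,q_\gamma\}$ and $R=q_+/q_-$.

The solution of $\bmu\cdot\nabla_\x v+\sigma v=f$ with zero inflow satisfies $\|\sigma v\|_{L_1}\le\|f\|_{L_1}$ and $\|v\|_{L_\infty}\le\|f/\sigma\|_{L_\infty}$. Hence source iteration for \eqref{eq:lbte} has contraction factor at most $q_\beta$ in the $\sigma$-weighted $L_1$-norm and at most $q_\gamma$ in the $L_\infty$-norm; cf.\ \cite{ES}. In particular, \eqref{eq:lbte} is well-posed in $L_1$ whenever $q_\beta<1$.

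\begin{remark}\label{rem:coercive}
The coercivity theory of \cite{HHRSW,HHR} assumes that
\begin{equation}\label{eq:pos}
\overline\alpha:=\sigma-\tfrac12(\beta+\gamma)\ge\alpha_0>0.
\end{equation}
We do not impose \eqref{eq:pos}. It holds automatically if $q_\beta+q_\gamma<2$, so in that range all our examples satisfy the hypotheses of \cite{HHR}. The divergent and singular examples violate \eqref{eq:pos}, and do not contradict the theorems proved there.
\end{remark}

\section{Discretisation}\label{sec:disc}

Let $\V_\Omega$ consist of the discontinuous piecewise polynomials of degree $p\ge0$ on a mesh $\mathcal{T}_\Omega$ of $\Omega$. Let $\V_\Sp$ consist of the mapped discontinuous piecewise polynomials of degree $q\ge0$ on a cube-sphere mesh of $\Sp$. Both spaces contain the constants. The energy groups are $\kappa_g=(E_g,E_{g-1})$, where $E_{\max}=E_0>\dots>E_{N_\En}=E_{\min}$, and $\V_\En$ consists of the functions lying in $\PP_r(\kappa_g)$ on each group. Set $\V=\V_\Omega\otimes\V_\Sp\otimes\V_\En$.

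The upwind streaming form on $\V_\Omega\otimes\V_\Sp$ is
\[
t(w,v)=\int_\Sp\sum_{\kappa\in\mathcal{T}_\Omega}\Bigl(-\int_\kappa w\,\bmu\cdot\nabla_\x v+\int_{\partial_+\kappa}|\bmu\cdot\mathbf n|\,w^+v^+-\int_{\partial_-\kappa\setminus\partial\Omega}|\bmu\cdot\mathbf n|\,w^-v^+\Bigr)\dd\bmu.
\]
Here $\partial_+\kappa$ and $\partial_-\kappa$ are the outflow and inflow boundaries, and $w^+$ and $w^-$ are the interior and exterior traces. We need only the standard property $t(v,v)\ge0$. Put
\[
a(w,v)=\int_\En t(w,v)\dd E+(\sigma w,v)_{L_2(\mathcal D)},\qquad s(w,v)=(S[w],v)_{L_2(\mathcal D)},
\]
and $|||v|||_a^2=a(v,v)\ge\|\sqrt\sigma v\|_{L_2(\mathcal D)}^2$. As in the analysis of \cite{HHR}, all integrals are evaluated exactly. If $A,S:\V\to\V$ represent $a$ and $s$, and $F$ represents the source and inflow data, the DGFEM is
\begin{equation}\label{eq:dg}
(A-S)u_h=F.
\end{equation}
Throughout, the three meshes and the degrees $p$ and $q$ are arbitrary but fixed.

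\section{Analysis of Iterative Solvers}\label{sec:analysis}

\subsection{Source iteration}

The iteration $Au_h^{(n+1)}=Su_h^{(n)}+F$ has error propagation operator $G=A^{-1}S$. With respect to the energy groups, $A$ is block diagonal and $S$ is block triangular. Thus the eigenvalues of $G$ are those of its diagonal blocks $G_g$, which act on $\V_\Omega\otimes\V_\Sp\otimes\PP_r(\kappa_g)$. We write $\rho$ for the spectral radius.

The first part of the next result is from \cite[Theorem 3]{HHR}. The second is the familiar mono-energetic bound, applied to each group.

\begin{theorem}\label{thm:known}
For every medium in $\M(q_\beta,q_\gamma)$ we have $\rho(G)\le\sqrt{q_\beta q_\gamma}$. If $r=0$, then $\rho(G)\le q_-$.
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|s(w,v)|\le\|\sqrt\beta w\|_{L_2(\mathcal D)}\|\sqrt\gamma v\|_{L_2(\mathcal D)}\le\sqrt{q_\beta q_\gamma}\,|||w|||_a|||v|||_a,
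\end{equation}
and $|||Gw|||_a^2=s(w,Gw)$. If $r=0$, the restriction of $s$ to group $g$ has the kernel $\int_{\kappa_g}\int_{\kappa_g}\theta\dd E'\dd E$. Its integral over either angular variable is at most
\[
\min\Bigl\{\int_{\kappa_g}\beta\dd E,\int_{\kappa_g}\gamma\dd E\Bigr\}\le q_-\int_{\kappa_g}\sigma\dd E.
\]
Hence $|s(w,v)|\le q_-|||w|||_a|||v|||_a$ on that group, and $\rho(G_g)\le q_-$.
\end{proof}

\subsection{General media}

We first show that added absorption can turn a Rayleigh quotient into an eigenvalue. Strong absorption lines at $r$ energies force a polynomial of degree $r$ nearly to vanish there, which fixes its shape. Below, $\varphi_\delta\ge0$ is a smooth function with integral one and support in $(-\delta,\delta)$.

\begin{lemma}\label{lem:pin}
Let $r\ge1$, let $(\sigma,\theta)$ be homogeneous, and put $k(E',E)=\int_\Sp\theta(\bmu'\cdot\bmu,E'\to E)\dd\bmu'$. Let $\psi$ be either $(E-E_g)^r$ or $(E_{g-1}-E)^r$, and suppose that
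\[
0<\lambda<\lambda_\psi:=\frac{\int_{\kappa_g}\int_{\kappa_g}k(E',E)\psi(E')\psi(E)\dd E'\dd E}{\int_{\kappa_g}\sigma\psi^2\dd E}.
\]
Then there are a constant $\tau>0$ and smooth functions $\alpha_*(E)>0$ and $0<\chi(\x)\le1$ such that $\lambda$ is an eigenvalue of $G$ for the medium
\begin{equation}\label{eq:modified}
\tilde\sigma=\tau(\sigma+\alpha_*),\qquad\tilde\theta=\tau\chi\theta.
\end{equation}
This modification increases neither $\beta/\sigma$ nor $\gamma/\sigma$.
\end{lemma}

\begin{proof}
The last assertion is immediate. We represent all forms by operators using $L_2$ inner products, and choose $0<\epsilon<1$ with $(1-\epsilon)\lambda_\psi>\lambda$.

\emph{Space.} Let $0\le\chi_0\le1$ be a smooth bump at an interior point $\x_0$ of an element. As its support shrinks, the form $\int\chi_0wv/\int\chi_0$ on $\V_\Omega$ tends to the rank-one form $w(\x_0)v(\x_0)$. For a small enough support its largest eigenvalue is therefore simple. Put $\chi=1-\epsilon+\epsilon\chi_0$. The operator $C_\Omega$ representing $\int\chi wv$ on $\V_\Omega$ is positive definite, and its largest eigenvalue is simple and at least $1-\epsilon$.

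\emph{Angle.} Let $C_\Sp$ be the compression to $\V_\Sp$ of the symmetric integral operator with kernel
\[
\vartheta(\bmu'\cdot\bmu)=\frac{\int_{\kappa_g}\int_{\kappa_g}\theta(\bmu'\cdot\bmu,E'\to E)\psi(E')\psi(E)\dd E'\dd E}{\int_{\kappa_g}\sigma\psi^2\dd E}\ge0.
\]
By the Funk--Hecke formula, the integral operator multiplies harmonics of degree $j$ by $\int_\Sp(\vartheta\mathcal P_j)(\bmu'\cdot\bmu)\dd\bmu'$. Here $\mathcal P_j$ is the Chebyshev polynomial if $d=2$ and the Legendre polynomial if $d=3$. The multiplier equals $\lambda_\psi$ for $j=0$. It is strictly smaller for $j\ge1$, since then $\mathcal P_j<1$ almost everywhere. Thus $\lambda_\psi$ is the largest eigenvalue of $C_\Sp$, and it is simple.

It follows that $C_\Omega\otimes C_\Sp$ has a simple eigenvalue greater than $\lambda$. This remains true when $\psi$ is perturbed slightly. We may therefore replace $\psi$, also in the definition of $C_\Sp$, by a polynomial of degree $r$ with distinct zeros $\zeta_1,\dots,\zeta_r\in\kappa_g$.

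\emph{Energy.} For $W>0$ take $\alpha_*=\delta+W\sum_{i=1}^r\varphi_\delta(E-\zeta_i)$. For the medium \eqref{eq:modified},
\[
G_g=\bigl(\tau^{-1}T\otimes I+I\otimes M\bigr)^{-1}S_\chi.
\]
Here $T$ represents $t$, $M$ represents $\int(\sigma+\alpha_*)wv$ on $\PP_r(\kappa_g)$, and $S_\chi$ is the scattering block for $\chi\theta$. Let first $\tau\to\infty$ and then $\delta\to0$. The streaming term disappears, and the form of $M$ tends to
\[
\int_{\kappa_g}\sigma wv\dd E+W\sum_{i=1}^rw(\zeta_i)v(\zeta_i).
\]
The second term is positive semidefinite with null space $\operatorname{span}\{\psi\}$. Diagonalising the two terms simultaneously shows that, as $W\to\infty$, the inverse tends to $v\mapsto\psi\,(v,\psi)/\int\sigma\psi^2$.

The iterated limit of $G_g$ thus has range in $\V_\Omega\otimes\V_\Sp\otimes\operatorname{span}\{\psi\}$, and acts there as $C_\Omega\otimes C_\Sp$. It therefore has an algebraically simple real eigenvalue greater than $\lambda$. So does every real matrix sufficiently close to it. Hence $G_g$ has a real eigenvalue $\lambda'>\lambda$ for suitable $W$, $\delta$ and $\tau$. Finally, multiply $\chi$ by $\lambda/\lambda'$, leaving $\tilde\sigma$ unchanged. This multiplies $G$ by the same factor.
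\end{proof}

\begin{theorem}\label{thm:general}
Let $r\ge1$ and $0<\lambda<\sqrt{q_\beta q_\gamma}$. There is a medium in $\M(q_\beta,q_\gamma)$, with smooth coefficients and isotropic scattering, for which $\lambda$ is an eigenvalue of $G$, although source iteration for \eqref{eq:lbte} terminates after finitely many steps. Consequently,
\[
\sup_{\M(q_\beta,q_\gamma)}\rho(G)=\sqrt{q_\beta q_\gamma}.
\]
The system \eqref{eq:dg} is non-singular for every medium in $\M(q_\beta,q_\gamma)$ if $q_\beta q_\gamma<1$, and is singular for some such medium if $q_\beta q_\gamma>1$.
\end{theorem}

\begin{proof}
Decreasing $q_\gamma$ slightly if necessary, we may assume that $\xi=\sqrt{q_\gamma/q_\beta}\ne1$. Fix a group. Let $\psi=(E_{g-1}-E)^r$ if $\xi>1$, and $\psi=(E-E_g)^r$ if $\xi<1$. In either case, for each $L\ge1$ there are energies $e_0>e_1>\dots>e_L$ in $\kappa_g$ with $\psi(e_{j+1})=\xi\psi(e_j)$. Put $m_j=\psi(e_j)^{-2}$, so that $q_\beta m_j=q_\gamma m_{j+1}$, and define
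\[
\sigma(E)=\delta+\sum_{j=0}^Lm_j\varphi_\delta(E-e_j),\qquad
\theta=\frac{q_\beta}{|\Sp|}\sum_{j=0}^{L-1}m_j\varphi_\delta(E'-e_j)\varphi_\delta(E-e_{j+1}).
\]
For small $\delta$ the kernel vanishes when $E'<E$, and
\[
\beta=q_\beta\sum_{j=0}^{L-1}m_j\varphi_\delta(E-e_j)\le q_\beta\sigma,\qquad
\gamma=q_\gamma\sum_{j=1}^{L}m_j\varphi_\delta(E-e_j)\le q_\gamma\sigma.
\]
As $\delta\to0$,
\[
\lambda_\psi\to\frac{q_\beta\sum_{j<L}m_j\psi(e_j)\psi(e_{j+1})}{\sum_{j\le L}m_j\psi(e_j)^2}=\frac{L}{L+1}\sqrt{q_\beta q_\gamma}.
\]
Choose $L$ and $\delta$ with $\lambda_\psi>\lambda$, and apply Lemma \ref{lem:pin}.

In the resulting medium no particle scatters more than $L$ times, so the error of the continuous iteration vanishes after $L+1$ steps. The remaining claims follow from Theorem \ref{thm:known}, the identity $A-S=A(I-G)$ and the choice $\lambda=1$.
\end{proof}

The same media determine the best constant in an \emph{a posteriori} solver error bound of the type derived in \cite{HHR}, here measured in $|||\cdot|||_a$.

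\begin{corollary}
If $q_\beta q_\gamma<1$, then for every medium in $\M(q_\beta,q_\gamma)$,
\[
|||u_h-u_h^{(n+1)}|||_a\le\frac{\sqrt{q_\gamma}}{1-\sqrt{q_\beta q_\gamma}}\,\|\sqrt\beta\,(u_h^{(n+1)}-u_h^{(n)})\|_{L_2(\mathcal D)}.
\]
For $r\ge1$, no smaller constant is valid for all such media and all initial guesses.
\end{corollary}

\begin{proof}
Let $e=u_h-u_h^{(n+1)}$ and $v=u_h^{(n+1)}-u_h^{(n)}$. Then $|||e|||_a^2=s(e,e)+s(v,e)$, and the bound follows from \eqref{eq:cs}. If the initial error is an eigenvector from Theorem \ref{thm:general}, then $e=\lambda v/(1-\lambda)\ne0$. Hence
\[
|||e|||_a\ge\frac{\lambda}{(1-\lambda)\sqrt{q_\beta}}\|\sqrt\beta v\|_{L_2(\mathcal D)},
\]
and we let $\lambda\to\sqrt{q_\beta q_\gamma}$.
\end{proof}

\subsection{Media with regular total cross-section}

For an integer $J\ge1$ and $\Lambda\ge0$, let $\M_{J,\Lambda}(q_\beta,q_\gamma)$ consist of the media in $\M(q_\beta,q_\gamma)$ with the following two properties.
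\begin{itemize}
\item[(H1)] $\theta=\sum_{j=1}^J\varrho_j(\x)\,\theta_j(\bmu'\cdot\bmu,E'\to E)$, with $\varrho_j\ge0$ and $\theta_j\ge0$.
\item[(H2)] $|\log\sigma(\x,E)-\log\sigma(\x,E')|\le\Lambda|E-E'|/|\kappa_g|$ for all $\x$, all $g$ and all $E,E'\in\kappa_g$.
\end{itemize}
Thus $J$ materials are mixed with arbitrary measurable densities, and $\sigma$ may jump in space and between groups. Put $N=r+1$ and
\[
\Phi(R,N)=\begin{cases}
R^{1/4}\,(1+\log R),&1\le R\le N,\\
R^{1/4}\,\bigl(1+\log(N^2/R)\bigr),&N\le R\le N^2,\\
N^{1/2},&N^2\le R.
\end{cases}
\]

\begin{theorem}\label{thm:regular}
There are absolute constants $c_1,c_2>0$ such that, for all $r\ge0$, $J\ge1$, $\Lambda\ge0$, $0<q_\beta\le1$ and $q_\gamma>0$,
\[
c_1\,q_-\,\Phi(R,r+1)\le\sup_{\M_{J,\Lambda}(q_\beta,q_\gamma)}\rho(G)\le c_2\,Je^{3\Lambda}\,q_-\,\Phi(R,r+1).
\]
The lower bound holds already for homogeneous media with constant $\sigma$ and isotropic scattering. In particular, for fixed $J$ and $\Lambda$, the supremum over all $r$ is of order $q_-^{3/4}q_+^{1/4}(1+\log R)$.
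\end{theorem}

The proof occupies the rest of this section. We work in one group and map it to $(0,1)$ by an increasing affine map. We multiply the kernel by $|\kappa_g|$, so that its marginals are unchanged, and denote the rescaled energies by $y$ and $z$. The letters $c$ and $C$ denote positive absolute constants, and $\simeq$ denotes two-sided bounds with such constants.

\subsubsection{The projection in energy}

Let $\Pi$ be the $L_2(0,1)$-orthogonal projection onto $\PP_r$. In terms of the Legendre and Jacobi polynomials, set
\begin{align*}
U(y)&=\tfrac12\sqrt N\,(P_r+P_{r+1})(1-2y)=\sqrt N\,(1-y)\,P_r^{(0,1)}(1-2y),\\
V(y)&=\tfrac12\sqrt N\,(P_r-P_{r+1})(1-2y)=\sqrt N\,y\,P_r^{(1,0)}(1-2y).
\end{align*}
Then $U(y)=(-1)^rV(1-y)$. By the Christoffel--Darboux formula, $\Pi$ has the kernel
\begin{equation}\label{eq:cd}
D(y,z)=\frac{V(y)U(z)-U(y)V(z)}{y-z}.
\end{equation}

We use two classical estimates. Write $\eta=N^{-2}$, $y_0=y+\eta$ and $y_1=1-y+\eta$, and define $z_0$ and $z_1$ likewise. Let $\omega(y)=(y_0/y_1)^{1/4}$. For $i\in\{0,1\}$ and $0\le y\le\frac12$, \cite[Theorem 7.32.2]{Sze} gives $|P_r^{(i,1-i)}(1-2y)|\le CN^{-1/2}y_0^{-i/2-1/4}$. By reflection,
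\begin{equation}\label{eq:UV}
|V|\le C\omega,\qquad|U|\le C/\omega\qquad\text{on }(0,1).
\end{equation}
For $y=\sin^2(\phi/2)$ and $1/N\le\phi\le\pi/2$, \cite[Theorem 8.21.13]{Sze} gives, uniformly,
\begin{equation}\label{eq:asym}
\begin{aligned}
\sqrt\pi\,V(y)&=\Bigl(\frac y{1-y}\Bigr)^{1/4}\Bigl[\cos\bigl(N\phi-\tfrac{3\pi}4\bigr)+O\Bigl(\frac1{N\phi}\Bigr)\Bigr],\\
\sqrt\pi\,U(y)&=\Bigl(\frac{1-y}y\Bigr)^{1/4}\Bigl[\cos\bigl(N\phi-\tfrac{\pi}4\bigr)+O\Bigl(\frac1{N\phi}\Bigr)\Bigr].
\end{aligned}
\end{equation}

The next lemma follows the classical proof of Pollard's theorem, keeping track of the constants on both sides of the exponent $4/3$.

\begin{lemma}\label{lem:pollard}
If $1/\nu=3/4+\epsilon$ with $0<|\epsilon|\le1/8$, put $\Gamma_\nu=\max\{1,N^{2\epsilon}\}/|\epsilon|$. If $\nu=1$, put $\Gamma_1=N^{1/2}$. In both cases, with $1/\nu+1/\nu'=1$,
\[
\|\Pi\|_{L_\nu\to L_\nu}+\|U\|_{L_{\nu'}}+\|V\|_{L_{\nu'}}\le C\,\Gamma_\nu.
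\]
\end{lemma}

\begin{proof}
For $\nu=1$, the bounds on $U$ and $V$ follow from \eqref{eq:UV}. The bound $\sup_z\int_0^1|D(y,z)|\dd y\le CN^{1/2}$ is Gronwall's estimate of the Lebesgue constant \cite{Gro}.

In the other case $\nu'/4=1+\epsilon\nu'$, so
\begin{equation}\label{eq:z0}
\|z_0^{-1/4}\|_{L_{\nu'}}=\Bigl(\int_\eta^{1+\eta}\xi^{-1-\epsilon\nu'}\dd\xi\Bigr)^{1/\nu'}\le C\Gamma_\nu.
\end{equation}
With \eqref{eq:UV} and reflection, this bounds $U$ and $V$.

Let $\mathcal Hv(y)=\mathrm{p.v.}\int_0^1v(z)(y-z)^{-1}\dd z$. By \eqref{eq:cd}, $\Pi v=V\mathcal H(Uv)-U\mathcal H(Vv)$. In view of \eqref{eq:UV} and the identity $\omega(1-y)=1/\omega(y)$, it suffices to bound $\omega\mathcal H\omega^{-1}$. By M.~Riesz's theorem, $\mathcal H$ is bounded on $L_\nu$ uniformly for $8/7\le\nu\le8/5$. The difference $\omega\mathcal H\omega^{-1}-\mathcal H$ has the kernel $Q(y,z)=(\omega(y)/\omega(z)-1)/(y-z)$. Since
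\[
\omega(y)^4-\omega(z)^4=\frac{(1+2\eta)(y-z)}{y_1z_1},
\]
we have
\[
0\le Q(y,z)\le\frac{3}{y_1z_1\,\omega(z)\max\{\omega(y),\omega(z)\}^3}
=\begin{cases}3\,y_1^{-1}z_0^{-1},&z>y,\\[2pt]3\,y_0^{-3/4}z_0^{-1/4}y_1^{-1/4}z_1^{-3/4},&z<y.\end{cases}
\]
If $z>y$, then $y_1+z_0\ge1$, and so $Q\le3(z_0^{-1}+y_1^{-1})$. If $z<y$, we distinguish the cases $y\le\frac12$, $z\ge\frac12$ and $z<\frac12<y$. In each of them, two of the numbers $y_0,z_0,y_1,z_1$ are at least $\frac12$. With $h(\xi,\zeta)=\zeta^{-1/4}\max\{\xi,\zeta\}^{-3/4}$ we obtain, for all $y\ne z$,
\[
Q(y,z)\le9\bigl[h(y_0,z_0)+h(z_1,y_1)+y_1^{-1/4}z_0^{-1/4}\bigr].
\]

The function $h$ is homogeneous of degree $-1$. Substitute $z_0=\xi y_0$ in the first term, noting that $\xi\ge\eta/2$, and $z_1=\xi y_1$ in the second. Minkowski's inequality bounds the norms of the corresponding operators on $L_\nu$ by
\[
\int_{\eta/2}^\infty h(1,\xi)\,\xi^{-1/\nu}\dd\xi=\int_{\eta/2}^1\xi^{-1-\epsilon}\dd\xi+\nu\le C\Gamma_\nu
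\quad\text{and}\quad
\int_0^\infty h(\xi,1)\,\xi^{-1/\nu}\dd\xi\le C.
\]
The third operator has norm $\|y_1^{-1/4}\|_{L_\nu}\|z_0^{-1/4}\|_{L_{\nu'}}\le C\Gamma_\nu$, by \eqref{eq:z0}.
\end{proof}

\subsubsection{The upper bound}

We measure errors in $L_\nu$ with respect to energy, but in $L_2$ with respect to space and angle. This is why no assumption on the spatial and angular meshes is needed.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:regular}]
Let $\sigma_g(\x)=\inf_y\sigma(\x,y)$, so that $\sigma_g\le\sigma\le e^\Lambda\sigma_g$. Equip $H=\V_\Omega\otimes\V_\Sp$ with the inner product $\int_\Sp\int_\Omega\sigma_gwv$. Let the operators $T$, $\Sigma(y)$ and $\Theta(y,z)$ on $H$ represent, respectively, the forms
\[
t(w,v),\qquad\int_\Sp\int_\Omega\sigma(\x,y)wv,\qquad\int_\Omega\int_\Sp\int_\Sp\theta(\x,\bmu'\cdot\bmu,y\to z)\,w(\x,\bmu')v(\x,\bmu).
\]
Then $Z(y)=T+\Sigma(y)$ satisfies $(Z(y)v,v)_H\ge\|v\|_H^2$. By (H2),
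\begin{equation}\label{eq:lip}
\|\Sigma(y)-\Sigma(z)\|\le\Lambda e^\Lambda|y-z|.
\end{equation}
Write $\|\cdot\|_{\nu\to\tilde\nu}$ for the operator norm from $L_\nu(0,1;H)$ to $L_{\tilde\nu}(0,1;H)$, and let $\nu$ be as in Lemma \ref{lem:pollard}. Define $(Kv)(z)=\int_0^1\Theta(y,z)v(y)\dd y$. Let $\mathcal Rv$ be the unique $w\in\PP_r\otimes H$ with $\Pi Zw=\Pi v$. Then $G_g$ is the restriction of $\mathcal RK$ to $\PP_r\otimes H$.

\emph{Scattering.} Let $k_j(y,z)=\int_\Sp\theta_j(\bmu'\cdot\bmu,y\to z)\dd\bmu'$, and discard those $j$ for which $k_j$ vanishes almost everywhere. Put $b_j=\operatorname{ess\,sup}_\x\varrho_j/\sigma_g$ and $k=\sum_jb_jk_j$. The Cauchy--Schwarz inequality gives $\|\Theta(y,z)\|\le k(y,z)$. Moreover,
\[
\varrho_j(\x)\int_0^1k_j(y,z)\dd z\le\beta(\x,y)\le e^\Lambda q_\beta\,\sigma_g(\x).
\]
Hence $\int k\dd z\le Je^\Lambda q_\beta$, and similarly $\int k\dd y\le Je^\Lambda q_\gamma$. Schur's test yields
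\begin{equation}\label{eq:K}
\|K\|_{\nu\to\nu}\le Je^\Lambda q_\beta^{1/\nu}q_\gamma^{1-1/\nu}.
\end{equation}

\emph{Transport.} We have $\mathcal R=\mathcal R\Pi$ and $\mathcal RZ\Pi=\Pi$, and $T$ commutes with $\Pi$. Therefore
\[
\mathcal RZ=\mathcal R\Pi Z=\Pi+\mathcal R(\Pi\Sigma-\Sigma\Pi).
\]
Coercivity gives $\|Z(y)^{-1}\|\le1$ and $\|\mathcal R\|_{2\to\nu}\le\|\mathcal R\|_{2\to2}\le1$. Thus
\[
\|\mathcal R\|_{\nu\to\nu}\le\|\Pi\|_{\nu\to\nu}+\|\Pi\Sigma-\Sigma\Pi\|_{\nu\to2}.
\]
A bounded operator on scalar $L_\nu$ extends to Hilbert-space-valued functions with the same norm \cite{MZ}. By Lemma \ref{lem:pollard}, the first term is therefore at most $C\Gamma_\nu$. The commutator has the kernel $D(y,z)(\Sigma(z)-\Sigma(y))$. By \eqref{eq:cd} and \eqref{eq:lip}, the norm of this kernel is at most
\[
\Lambda e^\Lambda\bigl(|V(y)||U(z)|+|U(y)||V(z)|\bigr).
\]
The $L_2$-norms of $U$ and $V$ are bounded, by \eqref{eq:UV}. H\"older's inequality and Lemma \ref{lem:pollard} now give
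\begin{equation}\label{eq:R}
\|\mathcal R\|_{\nu\to\nu}\le C(1+\Lambda e^\Lambda)\Gamma_\nu\le Ce^{2\Lambda}\Gamma_\nu.
\end{equation}

\emph{Choice of exponent.} If $q_\beta\le q_\gamma$, then \eqref{eq:K} and \eqref{eq:R} give
\begin{equation}\label{eq:rho}
\rho(G_g)\le CJe^{3\Lambda}\,q_-\,R^{1-1/\nu}\,\Gamma_\nu.
\end{equation}
If $q_\gamma<q_\beta$, we use $\rho(\mathcal RK)=\rho(\mathcal R^*K^*)$, with adjoints taken in $L_2(0,1;H)$. Here $\mathcal R^*$ is obtained by replacing $T$ with $T^*$, so it satisfies \eqref{eq:R}. Also $K^*$ satisfies \eqref{eq:K} with $q_\beta$ and $q_\gamma$ interchanged. Hence \eqref{eq:rho} holds again.

For $1/\nu=3/4+\epsilon$ we have $R^{1-1/\nu}\Gamma_\nu=R^{1/4-\epsilon}\max\{1,N^{2\epsilon}\}/|\epsilon|$. If $R\le N$, take $\epsilon=-1/(8+\log R)$. If $N\le R\le N^2$, take $\epsilon=1/(8+\log(N^2/R))$. If $R\ge N^2$, take $\nu=1$. In each case $R^{1-1/\nu}\Gamma_\nu\le8e\,\Phi(R,N)$.
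\end{proof}

\subsubsection{The lower bound}

Let $k(y,z)\ge0$ vanish for $y<z$ and satisfy
\begin{equation}\label{eq:admissible}
\int_0^1k(y,z)\dd z\le q_\beta,\qquad\int_0^1k(y,z)\dd y\le q_\gamma.
\end{equation}
Take $\sigma=\tau$, and take $\theta=\tau k/|\Sp|$ within the group and zero otherwise. This medium lies in $\M_{1,0}(q_\beta,q_\gamma)$. From now on $K$ denotes the scalar operator $(Kv)(z)=\int_0^1k(y,z)v(y)\dd y$. Then
\begin{equation}\label{eq:tensor}
G_g=G^{(\tau)}\otimes\Pi K|_{\PP_r},\qquad\rho(G)=\rho(G^{(\tau)})\,\rho(\Pi K),
\end{equation}
where $G^{(\tau)}$ is the mono-energetic iteration operator for isotropic scattering with $\sigma=\beta=\tau$. This operator does not depend on $r$ or $k$. As $\tau\to\infty$ it tends to angular averaging, so $\rho(G^{(\tau)})\to1$. It therefore suffices to bound $\rho(\Pi K)$ from below.

We construct a kernel that moves particles towards the lower end of the group on many scales at once. The oscillatory tail of $D$ returns them, and the energies are chosen so that all the returns have the same sign.

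\begin{proof}[Proof of the lower bound in Theorem \ref{thm:regular}]
Replacing $k(y,z)$ by $k(1-z,1-y)$ preserves down-scattering and interchanges the two bounds in \eqref{eq:admissible}. It replaces $\Pi K\Pi$ by an operator similar to its adjoint. We may thus assume that $q_\beta\le q_\gamma$. Put
\[
R_1=\min\{R,N^2\},\qquad R_2=\min\{R_1,N^2/R_1\},
\]
so that $\Phi(R,N)=R_1^{1/4}(1+\log R_2)$. Let $R_0$ be a large absolute constant, to be fixed below.

If $R_1<R_0$, then $\Phi\le C$. Take $k=q_\beta\delta^{-1}\mathbf 1_{\{0<y-z<\delta\}}$. As $\delta\to0$ we have $\Pi K|_{\PP_r}\to q_\beta I$, which proves the claim in this case.

Now let $R_1\ge R_0$. For integers $1\le i\le\log_2N-4$, define
\[
X_i=\Bigl\{\sin^2(\phi/2):\ \bigl|N\phi-2\pi j-\tfrac\pi2\bigr|<\tfrac\pi{12}\ \text{ for some integer }j\in[2^i,2^{i+1})\Bigr\}.
\]
The angles occurring here lie in $[1/N,\pi/2]$, and $X_i$ lies to the left of $X_{i+1}$. The set $X_i$ consists of $2^i$ intervals of length $\simeq2^i\eta$, and
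\[
y\simeq|X_i|\simeq4^i\eta\qquad(y\in X_i).
\]
On $X_i$ both cosines in \eqref{eq:asym} are at least $\frac12$, and the remainders are $O(2^{-i})$. Hence there is an absolute integer $i_0$ such that $V\simeq y^{1/4}$ and $U\simeq y^{-1/4}$ on $X_i$ for $i\ge i_0$; in particular, both are positive there.

Let $y\in X_i$ and $z\in X_j$, with $i>j\ge i_0$. Then $V(y)U(z)\simeq2^{(i-j)/2}$ and $U(y)V(z)\simeq2^{-(i-j)/2}$, while $0<y-z\le C|X_i|$. By \eqref{eq:cd}, there is an absolute integer $l_0\ge1$ such that
\begin{equation}\label{eq:Dlower}
D(y,z)\ge c\,2^{(i-j)/2}/|X_i|\qquad(y\in X_i,\ z\in X_j,\ j\ge i_0,\ i-j\ge l_0).
\end{equation}

Set
\[
l=\lfloor\log_4R_1\rfloor-i_0-4,\qquad m=1+\lfloor\tfrac12\log_4R_2\rfloor,\qquad\mathcal I=\{i_0,\dots,i_0+m-1\}.
\]
Since $R_1R_2\le N^2$, we have $i+l\le\log_2N-4$ for all $i\in\mathcal I$. Since $R_2\le R_1$, we have $l-m+1\ge\frac12\log_4R_1-i_0-5$. We fix $R_0$ so that this is at least $l_0$. Define
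\begin{equation}\label{eq:kernel}
k(y,z)=c_0\,q_\beta\sum_{i\in\mathcal I}\frac{\mathbf 1_{X_{i+l}}(y)\,\mathbf 1_{X_i}(z)}{|X_i|}.
\end{equation}
This kernel vanishes for $y<z$. As $|X_{i+l}|/|X_i|\le C4^l\le CR$, it satisfies \eqref{eq:admissible} for a small absolute constant $c_0>0$.

The non-zero eigenvalues of $\Pi K$ are those of the $m\times m$ matrix
\[
B_{ij}=\frac{c_0q_\beta}{|X_j|}\int_{X_{i+l}}\int_{X_j}D(y,z)\dd z\dd y,\qquad i,j\in\mathcal I.
\]
By \eqref{eq:Dlower}, $B_{ij}\ge c\,q_\beta2^{(i+l-j)/2}>0$. For the vector with entries $v_j=2^{j/2}$, this gives $Bv\ge c\,q_\beta\,m\,2^{l/2}v$ entrywise. Since $B$ has positive entries, the inequality can be iterated, and
\[
\rho(\Pi K)=\rho(B)\ge c\,q_\beta\,m\,2^{l/2}\simeq q_\beta R_1^{1/4}(1+\log R_2).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Linear elements in energy}

Divergence requires neither resonances nor high degree. In the setting of \eqref{eq:tensor}, take $r=1$, so that $D(y,z)=1+3(1-2y)(1-2z)$, and let
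\[
k(y,z)=q_\beta\,\delta^{-1}\mathbf 1_{(\delta,2/3)}(y)\,\mathbf 1_{(0,\delta)}(z),\qquad0<\delta<\tfrac13.
\]
No particle scatters more than once. The non-zero eigenvalue of $\Pi K$ is
\[
q_\beta\Bigl[\tfrac23-\delta+3(1-\delta)\bigl(\tfrac29-\delta+\delta^2\bigr)\Bigr],
\]
which tends to $\frac43q_\beta$ as $\delta\to0$. For $q_\beta=0.9$ and $\delta=1/30$ it equals $1.0659$, so source iteration diverges once $\tau$ is large.

\subsection{Compton scattering}

The poly-energetic benchmark of \cite{HHR} uses $\alpha=0$ and the Klein--Nishina kernel. With energies in keV, $\cos\phi=\bmu'\cdot\bmu$ and $\xi=E/E'$, this kernel is a constant multiple of
\begin{equation}\label{eq:kn}
\xi^2\bigl(\xi+\xi^{-1}-\sin^2\phi\bigr)\;\delta_0\Bigl(E-\frac{E'}{1+E'(1-\cos\phi)/511}\Bigr),
\end{equation}
where $\delta_0$ is the Dirac measure.

It is remarked in \cite[Section 2]{HHR} that \eqref{eq:pos} holds for typical photon problems without absorption. With the definitions \eqref{eq:marginals}, however, Fubini's theorem gives $\int_\En\beta\dd E=\int_\En\gamma\dd E$. Thus \eqref{eq:pos} cannot hold when $\alpha=0$. For \eqref{eq:kn}, the failure is not confined to energies near the cut-off $E_{\min}$. At a fixed angle $\mathrm dE/\mathrm dE'=\xi^2$. Hence the angular integrand of $\gamma(E)$ is $\xi+\xi^{-1}-\sin^2\phi\ge2-\sin^2\phi$ whenever the incoming energy lies in $\En$, with strict inequality for $\phi\ne0$. The angular integrand of $\beta(E)$ is at most $2-\sin^2\phi$. For $E_{\max}=1000$, it follows that $\gamma>\beta$ at every positive energy in $\En$ up to $200$.

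The next result shows that this loss of coercivity can lead to divergence, for essentially any down-scattering law.

\begin{theorem}\label{thm:any}
Let $r\ge1$. Let $\theta$ be either the kernel \eqref{eq:kn}, or any homogeneous kernel with bounded marginals which does not vanish almost everywhere for $E'$ and $E$ in the lowest group. Then there is $\lambda_0>1$ with the following property. Every $\lambda\in(0,\lambda_0)$ is an eigenvalue of $G$ for some medium with kernel $\varrho(\x)\theta$, where $\varrho$ is smooth and positive, and with $\operatorname{ess\,sup}\beta/\sigma<1$. In particular, source iteration diverges for one such medium, and \eqref{eq:dg} is singular for another.
\end{theorem}

\begin{proof}
Let $g=N_\En$, let $\psi=(E_{g-1}-E)^r$, and let $k$ be as in Lemma \ref{lem:pin}. By \eqref{eq:marginals}, $\beta(E')=\int_{\kappa_g}k(E',E)\dd E$ for $E'\in\kappa_g$. Since $\psi$ is positive and strictly decreasing on $\kappa_g$,
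\[
\int_{\kappa_g}\beta\psi^2=\int_{\kappa_g}\int_{\kappa_g}k(E',E)\psi(E')^2<\int_{\kappa_g}\int_{\kappa_g}k(E',E)\psi(E')\psi(E).
\]
Hence $\lambda_0:=\lambda_\psi>1$ for $\sigma=\beta+\epsilon$ and small $\epsilon>0$. Lemma \ref{lem:pin} now gives the result.

For \eqref{eq:kn}, the kernel at each non-zero angle is a non-negative measure on $\{E<E'\}$. Its mass is bounded uniformly in the angle, and its mass on $\kappa_g\times\kappa_g$ is positive for small angles. The argument above and the proof of Lemma \ref{lem:pin} only integrate polynomials against this measure, so both apply unchanged.
\end{proof}

\subsection{Increasing the degree for a fixed medium}

The preceding media depend on $r$. Our last example shows that a single medium can defeat arbitrarily high degrees.

\begin{theorem}
For every $0<q_\beta\le1$ there are $q_\gamma<\infty$ and a homogeneous medium in $\M(q_\beta,q_\gamma)$, with constant $\sigma$, such that no particle scatters more than once and $\rho(G)\ge2$ for infinitely many $r$.
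\end{theorem}

\begin{proof}
Write $\Pi_N$ and $K_N$ for the projection and for the operator with kernel \eqref{eq:kernel}. Fix $R\ge R_0$ so large that $\rho(\Pi_NK_N)\ge5$ for all $N\ge R$, and put $q_\gamma=Rq_\beta$. For these $N$ we have $R_1=R_2=R$, so $l$ and $m$ do not depend on $N$. After normalising the indicator functions,
\[
K_Nv=\sum_{i\in\mathcal I}f_{N,i}\,(v,g_{N,i}).
\]
Here $f_{N,i}$ and $g_{N,i}$ are bounded in $L_2$ uniformly in $N$. They are supported in an interval $[cN^{-2},C_RN^{-2}]$, with $C_R$ depending only on $R$. They therefore tend weakly to zero.

We choose $N_1<N_2<\dots$ inductively, starting with any $N_1\ge R$. We require that these intervals be disjoint and that $K^{(j)}=K_{N_1}+\dots+K_{N_j}$ satisfy $\rho(\Pi_{N_i}K^{(j)})>4$ for all $i\le j$. Suppose that $N_1,\dots,N_j$ have been chosen, and let $N\to\infty$. For $i\le j$ we have $\|\Pi_{N_i}K_N\|\to0$, so adding $K_N$ preserves the existing inequalities.

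The non-zero eigenvalues of $\Pi_N(K^{(j)}+K_N)$ are those of a bounded matrix of fixed size with entries $(\Pi_Nf,g)$. Here $f$ and $g$ run through the factors of $K^{(j)}$ and $K_N$. The entries pairing a factor of $K^{(j)}$ with a factor of $K_N$ tend to zero, because $\Pi_N$ is self-adjoint and tends strongly to the identity. One of the two remaining diagonal blocks has spectral radius at least $5$. The spectral radius is uniformly continuous on bounded sets of matrices, so any sufficiently large $N$ will serve as $N_{j+1}$.

Let $K=\sum_jK_{N_j}$. By disjointness, its kernel satisfies \eqref{eq:admissible}, and no outgoing energy is also an incoming energy. Dominated convergence gives $\Pi_{N_i}K^{(j)}\Pi_{N_i}\to\Pi_{N_i}K\Pi_{N_i}$ as $j\to\infty$. Hence $\rho(\Pi_{N_i}K)\ge4$ for every $i$. Finally, fix $\tau$ with $\rho(G^{(\tau)})\ge\frac12$ in \eqref{eq:tensor}.
\end{proof}

\section{Conclusions}\label{sec:concl}

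We have determined the worst-case convergence factor of poly-energetic source iteration for the DGFEM of \cite{HHRSW}. The multigroup scheme inherits the bound $q_-$ of the continuous problem. For every higher degree in energy, the bound $\sqrt{q_\beta q_\gamma}$ of \cite{HHR} is exact over general media. When it exceeds one, the discrete system may be singular, so a change of linear solver cannot restore a general guarantee. Under (H1) and (H2), with $J$ and $\Lambda$ fixed, the best bound independent of the discretisation is of order $q_-^{3/4}q_+^{1/4}(1+\log(q_+/q_-))$.

These are worst-case results for optically thick media and exact integration. They do not assert that the benchmark computed in \cite{HHR} is unstable, since Theorem \ref{thm:any} changes its density and absorption. We have not determined the optimal dependence on $J$ and $\Lambda$ in Theorem \ref{thm:regular}. Theorem \ref{thm:general} shows that some dependence on $\Lambda$ is necessary, but we do not know whether the factor $J$ can be removed.

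\end{document}
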